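\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\title{H\"older Error Bounds for the Radial Residual via Widths and Tournaments: Linearly Perturbed Convex Problems with Three or More Objectives}
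\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when an arbitrarily small linear perturbation of a bounded convex vector optimization problem makes the radial residual a H\"older error bound for the efficient set. The residual is generated by a co-radiant set that is bounded away from the origin and whose radial profile grows at most polynomially near the boundary of the ordering cone. For three or more objectives, the answer is the same in every infinite-dimensional Banach space. Such perturbations exist for all problems whose feasible sets obey a given bound on their widths if and only if that bound decays polynomially. The widths are defined by operators of rank and norm at most $N$, and are the Kolmogorov widths in Hilbert space. Without polynomial decay, a single compact convex set defeats every H\"older bound for an open dense set of linear objectives. Two objectives behave differently: no compactness is needed in $L_r$ for $1<r<3$, and we find the optimal order there for the classical notions of approximate efficiency. In Euclidean spaces, the constants for normalized problems can be made independent of the dimension for two objectives, but must grow at least polynomially for three or more. We conclude with the consequences for exact penalization.
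\end{abstract}

\section{Introduction}

A method for vector optimization usually stops at an approximate solution, and one wants to know how far away the exact solutions are. Guti\'errez, Jim\'enez and Novo \cite{GJN} showed that the notions of $\eps$-efficiency of Kutateladze, N\'emeth, Helbig, Tanaka and others all arise from the choice of a co-radiant set. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} introduced regular co-radiant sets and the radial profile. From the profile they built a residual $\Psi$, which measures the precision at which a point becomes approximately efficient. They also obtained a metric error bound and an exact penalty, but for a different residual, whose zero set is a region produced by separation. This leaves the question of whether $\Psi$ controls the distance to the efficient set.

Error bounds for related merit functions are known for linear problems \cite{LNY}, strongly convex objectives \cite{TFY} and subanalytic data \cite{Chen}. Equivalent formulations are studied in \cite{Han}. Without such structure, H\"older bounds can fail even for one objective. In the scalar case the classical remedy is a small linear perturbation, as in Stegall's principle \cite{Stegall}. In Hilbert space a dense set of perturbations even gives quadratic growth, with no compactness assumption \cite{Fabian,BP}. Vector versions of these principles \cite{FQT} produce one efficient point, and the genericity results of \cite{KS} concern almost every scalarizing weight. An error bound for the efficient set has to hold for all weights at once.

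In this paper we determine how much compactness this requires. Let $X$ be any infinite-dimensional Banach space, and consider bounded convex problems with $m\ge3$ objectives. Let the co-radiant set be regular of finite order (Definition~\ref{def:regular}), as are the standard choices in Example~\ref{ex:classical}. We prescribe a bound $w_N$ on the widths of the feasible set (Definition~\ref{def:width}). Our main result, Theorem~\ref{thm:main}, states that every such problem has a dense set of linear perturbations with a H\"older error bound if and only if $w_N=O(N^{-s})$ for some $s>0$. When the decay exponent is small, the best H\"older order is comparable to it. In particular, no geometric property of $X$ can replace compactness. If $X$ is separable, it contains one compact convex set on which \emph{every} surjective linear objective with values in $\R^m$ fails \emph{every} H\"older bound.

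The restriction $m\ge3$ cannot be dropped. For two objectives, no compactness is needed when $X$ has a modulus of convexity of power type $q<3$. For co-radiant sets of order one we then obtain the H\"older order $(3-q)/(2q)$. With $q=\max\{2,r\}$, this is optimal in infinite-dimensional $L_r$, $1<r<3$. If $X$ has no cotype below $3$, the width criterion holds for two objectives as well. The remaining spaces, such as $L_1$, are not settled here for two objectives.

The main new tool is a finite-dimensional problem that is badly conditioned for all small perturbations, in a dimension that is only polynomial in the reciprocal of the precision. We add many extra points to a convex set and show that the weights which expose them fill only part of the weight set. A measure argument of this kind underlies the norm of Matou\v sek and Matou\v skov\'a \cite{MM}. Here the extra points must hinder one another, while an unhindered one always remains available. We arrange this with the random tournaments of Erd\H os \cite{Erdos}, and keep the dimension small with the polynomial graphs used by DeVore \cite{DeVore}. Dvoretzky's theorem then carries the construction into every infinite-dimensional Banach space.

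The positive results adapt classical ideas: the covering method of Ewald, Larman and Rogers \cite{ELR}, the random operators of Hunt and Kaloshin \cite{HK}, and the convexity of volume along shadow systems \cite{RS}. A comparable dependence on the number of functions is known for Fr\'echet differentiability \cite{LPT}.

Section~2 sets up the problems, the residual and the widths. Section~3 proves the positive results. Section~4 builds the finite-dimensional obstruction, and Section~5 derives the characterization. Section~6 treats dimension dependence and exact penalization.

\section{Preliminaries}

We work with a real Banach space $X$, the space $Y=\R^m$ with $m\ge2$, and a closed, convex, pointed and solid cone $K\subset Y$. Put $k:=m-1$ and write $y=(a,t)\in\R^k\times\R$. Since $K$ has a compact base, we can fix coordinates in which
\begin{equation}\label{eq:cone}
e:=(0,1)\in\intt K,\qquad K\subset\{(a,t):|a|\le t/4\}.
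\end{equation}
Here $|\cdot|$ is the Euclidean norm. The closed Euclidean unit ball of $\R^n$ is $B^n$, and $\cL(X,Y)$ is the space of bounded linear operators. The letter $C$ stands for constants that may change from line to line.

\subsection*{Convex Problems and the Radial Residual}

A \emph{convex problem} is a pair $(\Omega,f)$, where $\Omega\subset X$ is nonempty, bounded, closed and convex, and $f:\Omega\to Y$ is bounded, continuous and $K$-convex. The last condition means that $\{(x,y):x\in\Omega,\ y\in f(x)+K\}$ is convex. The efficient set $E(f)$ consists of the $x\in\Omega$ such that $f(x)-f(x')\notin K\setminus\{0\}$ for all $x'\in\Omega$. Using $\intt K$ in place of $K\setminus\{0\}$ gives the weakly efficient set $W(f)\supset E(f)$.

A set $\cK\subset Y$ is co-radiant if $\lambda\cK\subset\cK$ for all $\lambda\ge1$. Following \cite[Section~5]{GM}, its radial profile is $\rho_\cK(v):=\inf\{\lambda>0:\lambda v\in\cK\}$ for $|v|=1$. We put $d_\cK:=\dist(0,\cK)$, $\phi_\cK(0):=0$, and
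\[
\phi_\cK(y):=\frac{|y|}{\rho_\cK(y/|y|)}\quad(y\ne0),\qquad
\Psi_f(x):=\sup_{x'\in\Omega}\phi_\cK\bigl(f(x)-f(x')\bigr).
\]
Thus $\Psi_f(x)$ is the infimum of the $\eps>0$ for which $f(\Omega)\cap(f(x)-\eps\cK)=\varnothing$.

\begin{definition}\label{def:regular}
Let $\beta\ge1$. A co-radiant set $\cK\subset K$ is \emph{regular of order $\beta$} if $d_\cK>0$ and $\rho_\cK(v)\le C\dist(v,\bd K)^{-\beta}$ for all unit vectors $v\in\intt K$.
\end{definition}

This is a quantitative form of the regularity of \cite{GM}, which asks that the profile be bounded on each interior reduction of the cone. \emph{From now on, $\cK$ is fixed and regular of order $\beta$.}

\begin{definition}
The problem $(\Omega,f)$ has an \emph{error bound of order $\gamma>0$} if, for some $C$,
\[
\dist(x,E(f))\le C\,\Psi_f(x)^\gamma\qquad\forall x\in\Omega.
\]
It has a \emph{H\"older error bound} if this holds for some $\gamma>0$.
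\end{definition}

The function $\chi(y):=\sup\{t\in\R:y-te\in K\}$ is finite and Lipschitz. Set
\[
\begin{aligned}
D_f(x)&:=\sup_{x'\in\Omega}\chi\bigl(f(x)-f(x')\bigr)\ge0,\\
\Delta_f(\eps)&:=\{x-x':x,x'\in\Omega,\ f(x)-f(x')\in K,\ D_f(x)\le\eps\}.
\end{aligned}
\]

\noindent The co-radiant set enters our estimates only through the next lemma.

\begin{lemma}\label{lem:reduction}
Let $(\Omega,f)$ be a convex problem.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $\Omega$ is weakly compact and that $\|v\|\le C_1\eps^\gamma$ whenever $0<\eps\le1/2$ and $v\in\Delta_f(\eps)$. Then there is an error bound of order $\gamma/\beta$ with constant $C(1+C_1)$. Here $C$ depends only on $K$, $\cK$, $\gamma$ and on bounds for $\Omega$ and $f$.
\item Let $y^*\in Y^*$ satisfy $y^*(y)\ge|y|/6$ on $K$. If $y^*(f(x))\le\inf_\Omega y^*\circ f+\eps$, then $\Psi_f(x)\le6\eps/d_\cK$.
\end{enumerate}
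\end{lemma}

\begin{proof}
(i) Let $x\in\Omega$. The last coordinate of $f$ is convex and continuous. It therefore attains its minimum on the weakly compact set $\{x'\in\Omega:f(x)-f(x')\in K\}$, and the minimizer is efficient. Hence $\dist(x,E(f))\le C_1D_f(x)^\gamma$ if $D_f(x)\le1/2$. Otherwise this distance is at most $(2D_f(x))^\gamma\operatorname{diam}\Omega$.

It remains to show that $D_f(x)^\beta\le C\Psi_f(x)$. If $0<t<D_f(x)$, some $y=f(x)-f(x')$ belongs to $te+K$. Then $\dist(y,\bd K)\ge t\dist(e,\bd K)$. Since $|y|\le2\sup|f|$,
\[
\phi_\cK(y)\ge C^{-1}|y|^{1-\beta}\dist(y,\bd K)^\beta\ge C^{-1}t^\beta.
\]

(ii) If $y=f(x)-f(x')$ has $\phi_\cK(y)>0$, then $y\in K$. So $|y|\le6y^*(y)\le6\eps$, and $\phi_\cK(y)\le|y|/d_\cK$.
\end{proof}

\subsection*{Widths and Geometry of Banach Spaces}

\begin{definition}\label{def:width}
The \emph{widths} of a bounded set $\Omega\subset X$ are the numbers
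\[
a_N(\Omega):=\inf\Bigl\{\sup_{x\in\Omega}\|x-Px\|:P\in\cL(X,X),\ \operatorname{rank}P\le N,\ \|P\|\le N\Bigr\},\qquad N\ge0.
\]
The \emph{decay exponent} of a positive nonincreasing sequence $w=(w_N)_{N\ge0}$ is
\[
s(w):=\liminf_{N\to\infty}\frac{\log(1/w_N)}{\log N}\in[0,+\infty].
\]
\end{definition}

Thus $s(w)>0$ exactly when $w_N=O(N^{-s})$ for some $s>0$.

We use three standard results. The space $\ell_q$ is \emph{finitely representable} in $X$ if $X$ contains $(1+\eta)$-isomorphic copies of $\ell_q^d$ for all $d$ and all $\eta>0$.

\begin{enumerate}[label=\textup{(T\arabic*)}]
\item If $\dim X=\infty$, then $\ell_2$ is finitely representable in $X$ \cite{Dv}. So is $\ell_{q_X}$, where $q_X\in[2,\infty]$ is the infimum of the cotypes of $X$ \cite{MP}. If $q_X=\infty$, then every $\ell_q$ is.
\item If the norm of $X$ has a modulus of convexity of power type $q$, then $X$ is reflexive. Moreover, with $p=q/(q-1)$, one has $\|\xi+\xi'\|^p+\|\xi-\xi'\|^p\le2\|\xi\|^p+C\|\xi'\|^p$ for $\xi,\xi'\in X^*$ (see \cite{BCL}).
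\item Let $g$ be a proper lower semicontinuous function, bounded below on a Banach space. Let $p\ge1$, $r,M>0$ and $g(v_0)<\inf g+M$. Then there are $v$ with $\|v-v_0\|<r$, a sequence $v_i\to v$, and $\mu_i\ge0$ with $\sum\mu_i=1$, such that $g+Mr^{-p}\sum_{i\ge1}\mu_i\|\cdot-v_i\|^p$ attains its minimum at $v$ \cite{BP}.
\end{enumerate}

\subsection*{Basic Examples}

\begin{example}\label{ex:classical}
A co-radiant set $\cK\subset K$ with $d_\cK>0$ that contains a translate $y_0+K$ is regular of order one. Indeed, for $v\in\intt K$ one has $\lambda v\in y_0+K$ as soon as $\lambda\dist(v,\bd K)\ge|y_0|$. This covers the sets $e+K$, $\{(a,t)\in K:t>1\}$ and $K\setminus B^m$, of Kutateladze, Helbig and Tanaka type. It also covers the sets $\cK_0,\dots,\cK_3$ of \cite[Section~2]{GM}.
\end{example}

\begin{example}
In a Hilbert space, orthogonal projections show that $a_N(\Omega)$ is the Kolmogorov width of $\Omega$. If $\dim X<\infty$, then $a_N(\Omega)=0$ for $N\ge\dim X$.
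\end{example}

\section{Error Bounds after a Linear Perturbation}

This section gives two sufficient conditions. The first concerns the feasible set and allows any number of objectives. The second concerns the space and allows two.

\subsection{Feasible Sets with Polynomially Decaying Widths}

We start with a volume estimate, proved by the covering method of \cite{ELR}.

\begin{lemma}\label{lem:ELR}
Let $H\subset RB^n$ be nonempty, compact and convex, and let $0<\eps\le1$. Then the set
\[
Z(H,\eps):=\{z:\ c\pm z\in H\text{ for some }c\text{ with }\dist(c,\R^n\setminus H)\le\eps\}
\]
has volume at most $C\eps$, where $C$ depends only on $n$ and $R$.
\end{lemma}

\begin{proof}
Put $H':=H+\eps B^n$, $h(c):=\dist(c,\R^n\setminus H')$ and $M(c):=(H'-c)\cap(c-H')$. Every centre $c$ in the definition of $Z(H,\eps)$ satisfies $\eps\le h(c)\le2\eps$. Among these centres, choose a maximal family $(c_i)$ for which the sets $c_i+\frac12M(c_i)$ are pairwise disjoint. The family is finite, since each set contains a ball of radius $\eps/2$.

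As $h$ is concave and nonnegative on $H'$, these sets lie in $H'\cap\{h\le4\eps\}$. The volume of this shell is at most $4\eps$ times the surface area of $H'$. Hence $\sum_i\vol M(c_i)\le C\eps$.

For any centre $c$, maximality gives $c+u/2=c_i+u_i/2$ for some $i$, $u\in M(c)$ and $u_i\in M(c_i)$. If $z\in M(c)$, then
\[
c_i\pm z/3=\tfrac13(c\pm z)+\tfrac13(c+u)+\tfrac13(c_i-u_i)\in H'.
\]
Thus $Z(H,\eps)\subset\bigcup_i3M(c_i)$.
\end{proof}

\noindent We apply the lemma to one linear functional at a time.

\begin{theorem}\label{thm:widths}
Let $(\Omega,f)$ be a convex problem with $a_N(\Omega)=O(N^{-s})$, where $s>0$, and let
\[
0<\gamma<\frac{s}{\beta(m+1)(s+4)}.
\]
Then $(\Omega,f+T)$ has an error bound of order $\gamma$ for a dense set of $T\in\cL(X,Y)$.
\end{theorem}

\begin{proof}
The set $\Omega$ is compact, because its widths tend to zero. For $\nu\ge0$, choose $P_\nu$ of rank and norm at most $2^\nu$ with $\|x-P_\nu x\|\le C2^{-\nu s}$ on $\Omega$. Compose $2^{-\nu}P_\nu$ with the coordinate functionals of an Auerbach basis of its range. After adding zero functionals, we get $x_l^*\in X^*$, $2^\nu\le l<2^{\nu+1}$, of norm at most one, such that
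\begin{equation}\label{eq:norming}
\|v\|\le C2^{-\nu s}+2^\nu\sum_{2^\nu\le l<2^{\nu+1}}|x_l^*(v)|\qquad\forall v\in\Omega-\Omega.
\end{equation}

Fix $T_0\in\cL(X,Y)$ and $0<r\le1$. Let $t_l$ be independent and uniformly distributed in $\frac{r}{2l^2}B^m$, and put $T:=T_0+\sum_{l\ge1}x_l^*(\cdot)t_l$. Then $\|T-T_0\|<r$. For $0<\eps\le1/2$, let
\[
o_l(T,\eps):=\sup\{|x_l^*(v)|:v\in\Delta_{f+T}(\eps)\}.
\]
By compactness this is upper semicontinuous in $T$, hence measurable. We claim that
\begin{equation}\label{eq:moment}
\mathbb E\,o_l(T,\eps)^{m+1}\le C\,l^{2m}\eps,
\end{equation}
with $C$ independent of $l$ and $\eps$.

Fix all the random vectors except $t=t_l$, and write $T=T'+x_l^*(\cdot)t$. Let $R:=\sup|f|+(\|T_0\|+2)\sup_\Omega\|x\|$, and consider the compact convex set
\[
H:=\{(x_l^*(x),y):x\in\Omega,\ y\in f(x)+T'x+K,\ |y|\le R\}\subset\R^{m+1}.
\]
It does not depend on $t$. Let $x,x'$ be as in the definition of $\Delta_{f+T}(\eps)$, and put $b:=f(x)+Tx$. Then $H$ contains the two points
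\[
(x_l^*(x),\,b-x_l^*(x)t),\qquad (x_l^*(x'),\,b-x_l^*(x')t).
\]
Their midpoint $c$ satisfies $c-(0,2\eps e)\notin H$, since otherwise $D_{f+T}(x)\ge2\eps$. It follows that $\lambda(1,-t)\in Z(H,2\eps)$ for $0<\lambda<o_l(T,\eps)/2$. The map $(\lambda,t)\mapsto\lambda(1,-t)$ is injective for $\lambda>0$, with Jacobian of modulus $\lambda^m$. Lemma~\ref{lem:ELR} therefore gives $\int o_l(T,\eps)^{m+1}\,dt\le C\eps$, the integral being over $\frac r{2l^2}B^m$. This proves \eqref{eq:moment}.

Let $0<\vartheta<1$. By \eqref{eq:moment}, the series
\[
\sum_{l,i\ge1}l^{-2m-2}\,2^{i\vartheta}\,o_l(T,2^{-i})^{m+1}
\]
has finite expectation. Since $o_l$ is nondecreasing in $\eps$, almost surely $o_l(T,\eps)\le C_T\,l^2\eps^{\vartheta/(m+1)}$ for all $l$ and $\eps$. By \eqref{eq:norming},
\[
\|v\|\le C_T\bigl(2^{-\nu s}+2^{4\nu}\eps^{\vartheta/(m+1)}\bigr)\qquad\forall v\in\Delta_{f+T}(\eps),\ \forall\nu\ge0.
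\]
Balancing the two terms gives $\|v\|\le C_T\eps^{\vartheta s/((m+1)(s+4))}$. Choose $\vartheta$ so that this exponent equals $\beta\gamma$, and apply Lemma~\ref{lem:reduction}(i).
\end{proof}

\subsection{Two Objectives without Compactness}

For two objectives we choose the perturbation by maximizing an area.

\begin{theorem}\label{thm:two}
Let $m=2$, and let $X$ have an equivalent norm with a modulus of convexity of power type $q$, where $2\le q<3$. Let $(\Omega,f)$ be a convex problem, $T_0\in\cL(X,Y)$ and $0<r\le1$. Then there is $T$ with $\|T-T_0\|<r$ such that
\[
\dist(x,E(f+T))\le\frac Cr\,\Psi_{f+T}(x)^{\frac{3-q}{2q\beta}}\qquad\forall x\in\Omega.
\]
The constant $C$ depends only on $K$, $\cK$, $q$, the constants of the renorming, and bounds for $\Omega$, $f$ and $T_0$.
\end{theorem}

\begin{proof}
We may assume that the given norm has this modulus. Let $p=q/(q-1)$. For $T=(\xi_1,\xi_2)\in\cL(X,Y)$ we use the norm $(\|\xi_1\|^p+\|\xi_2\|^p)^{1/p}$, which dominates the operator norm. Put $R:=\sup|f|+(\|T_0\|+1)\operatorname{diam}\Omega$ and
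\[
A_T:=\{y+Tx:x\in\Omega,\ y\in f(x)+K,\ |y|\le R\},\qquad V(T):=\vol(A_T+B^2).
\]
The sets $A_T$ are convex. The function $V$ is continuous, and bounded on the closed ball of radius $2r$ around $T_0$. Apply (T3) to $-V$, extended by $+\infty$ outside this ball. By (T2), we obtain $T$ with $\|T-T_0\|<r$ and
\begin{equation}\label{eq:BP}
V(T+S)+V(T-S)-2V(T)\le Cr^{-p}\|S\|^p\qquad\text{whenever }\|S\|\le r.
\end{equation}

Let $0<\eps\le1/2$, and let $x\ne x'$ be as in the definition of $\Delta_{f+T}(\eps)$. Put $b:=f(x)+Tx$. Since $b-2\eps e\notin A_T$, there is a unit vector $\nu$ with $\langle\nu,\cdot\rangle\le\langle\nu,b\rangle+2\eps$ on $A_T$. Choose $x^*$ of norm one with $x^*(x-x')=\|x-x'\|$, and set
\[
\eta:=\frac{6\eps}{\|x-x'\|},\qquad S:=\eta\,x^*(\cdot)\nu,\qquad A_\pm:=A_{T\pm S}\mp S\Bigl(\frac{x+x'}2\Bigr).
\]
The pairs $(x,b-Tx)$ and $(x',b-Tx')$ show that both $A_+$ and $A_-$ contain $b':=b+3\eps\nu$. Also, for each $y\in A_T$ there is $t\in\R$ with $y\pm t\nu\in A_\pm$.

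Consequently every point of $Q:=\co(A_T\cup\{b'\})+B^2$ is the midpoint of a segment parallel to $\nu$, possibly degenerate, with one end in $A_++B^2$ and the other in $A_-+B^2$. Comparing lengths on the lines parallel to $\nu$ gives
\[
V(T+S)+V(T-S)\ge2\vol Q.
\]
The set $Q$ contains $A_T+B^2$. It also contains a cap of $b'+B^2$ of height $\eps$ that is disjoint from $A_T+B^2$. Hence $\vol Q\ge V(T)+\eps^{3/2}$.

By \eqref{eq:BP}, either $\|S\|>r$ or $\eps^{3/2}\le Cr^{-p}\|S\|^p$. Since $\|S\|\le2\eta$, in both cases
\[
\|x-x'\|\le Cr^{-1}\eps^{1-3/(2p)}=Cr^{-1}\eps^{(3-q)/(2q)}.
\]
As $X$ is reflexive, Lemma~\ref{lem:reduction}(i) applies.
\end{proof}

\section{Tournaments and a Finite-Dimensional Obstruction}

In this section we construct the problems that no small perturbation can repair. Fix $2\le q<\infty$, and put
\[
p:=\frac q{q-1},\qquad \kappa:=\frac{m+1}2,\qquad \gamma_q:=\max\Bigl\{0,1-\frac\kappa p\Bigr\},\qquad A:=8q+17.
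\]
For small $\eps>0$, define
\[
\omega_q(\eps):=\begin{cases}
\eps^{\gamma_q},&\kappa<p,\\
(\log(1/\eps))^{-2},&\kappa=p,\\
1,&\kappa>p.
\end{cases}
\]
Note that $\gamma_q\le1/4$, and that $\gamma_q=0$ whenever $m\ge3$ or $q\ge3$.

\subsection{Almost Disjoint Directions}

A \emph{tournament} on a finite set $\cJ$ assigns to each $j$ a set $O(j)\subset\cJ\setminus\{j\}$ so that, for $i\ne j$, exactly one of $i\in O(j)$ and $j\in O(i)$ holds. The next lemma combines the constructions of \cite{DeVore} and \cite{Erdos}.

\begin{lemma}\label{lem:directions}
Let $n$ be large in terms of $k$ and $q$, and let $\cN$ be a nonempty set with at most $n^k$ elements. Then there are $d\le4n^{2q+4}$, a tournament on a finite set $\cJ$, labels $c_j\in\cN$, and norm-one elements $u_j\in\ell_q^d$ and $u_j^*\in(\ell_q^d)^*$, $j\in\cJ$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $u_j^*(u_j)=1$, and $|u_j^*(u_i)|\le n^{-3}$ for $i\ne j$.
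\item $\|\sum_j\alpha_ju_j\|\le2\|\alpha\|_q$ whenever $\alpha$ has at most $n$ nonzero entries.
\item For every $I\subset\cJ$ with $|I|\le n$ and every $c\in\cN$, there is $j\notin I$ with $c_j=c$ and $O(j)\cap I=\varnothing$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a prime $Q\in[n^{q+2},2n^{q+2}]$, and index the $d:=Q^2$ coordinates by $\mathbb F_Q^2$. Let $\cJ$ be the set of the $Q^n$ polynomials of degree less than $n$ over $\mathbb F_Q$. If $\Gamma_j$ is the graph of $j$, put $u_j:=Q^{-1/q}\mathbf 1_{\Gamma_j}$ and $u_j^*:=Q^{-1/p}\mathbf 1_{\Gamma_j}$. Two distinct graphs share fewer than $n$ points, which gives (a).

Among at most $n$ graphs, each shares at most $n^2$ points with the others. So each of the corresponding vectors $u_j$ splits into two parts. The first parts are disjointly supported and have norm at most one. The second parts have norm at most $(n^2/Q)^{1/q}\le1/n$. This gives (b).

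Choose all labels and orientations independently and uniformly. It suffices to consider $|I|=n$. For fixed $I$ and $c$, the events $\{c_j=c,\ O(j)\cap I=\varnothing\}$, $j\notin I$, are independent, and each has probability at least $2^{-n}n^{-k}$. Hence (c) fails with probability at most
\[
n^kQ^{n^2}\exp\bigl(-(Q^n-n)2^{-n}n^{-k}\bigr),
\]
which is less than one for large $n$.
\end{proof}

\subsection{The Model Problem}

We attach one family of extra points to each direction $u_j$, and let the tournament decide which other directions that family may use.

\begin{proposition}\label{prop:model}
There are $r_0,c_0,\eps_0>0$ and $R_0\ge1$, depending only on $K$ and $q$, with the following property. For each $0<\eps\le\eps_0$ there are $d\le\eps^{-A}$ and a compact convex set
\[
G\subset\{(y,x)\in Y\times\ell_q^d:|y|+\|x\|\le R_0\}
\]
such that, for every linear objective $F(y,x)=Ly+Sx$ with $\|L-\mathrm{Id}\|\le r_0$ and $\|S\|\le r_0$, there are $\bar z=(\bar y,\bar x)\in G$ and $y^*\in Y^*$ satisfying:
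\begin{enumerate}[label=\textup{(\roman*)}]
\item $y^*(y)\ge|y|/6$ on $K$, and $y^*(F\bar z)\le\min_Gy^*\circ F+2\eps$.
\item $\|\bar x-x\|\ge c_0\,\omega_q(\eps)$ for every weakly efficient point $(y,x)$ of $(G,F)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Constants $C$ in this proof depend only on $K$ and $q$. We shall choose first $c_0\le1/2$ and then $\eps_0$ sufficiently small.

\medskip\noindent\emph{Step 1. The set $G$.}
Fix $0<\sigma\le1/2$ with $e+2\sigma B^m\subset\intt K$. Put
\[
\delta:=2c_0\,\omega_q(\eps)\le1,\qquad\theta:=\eps^2,\qquad n:=\lceil(\sigma\theta)^{-p}\rceil.
\]
Let $\cN\subset B^k$ be a $\sqrt\eps$-net of $B^k$ with at most $(3/\sqrt\eps)^k\le n^k$ points, and apply Lemma~\ref{lem:directions}. Since $p\le2$, we have $d\le C\eps^{-8q-16}\le\eps^{-A}$.

Let $\mathcal A$ be the set of all $\alpha\in\R^\cJ$ with $\|\alpha\|_q\le1$ and at most $n$ nonzero entries. Put $g(\alpha):=\sum_i(\theta|\alpha_i|+|\alpha_i|^q/q)$. We let $G$ be the convex hull of the following points, called \emph{generators}:
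\[
\begin{aligned}
z(a,\alpha)&:=\Bigl(\bigl(a,\tfrac12|a|^2+g(\alpha)\bigr),\ \sum_i\alpha_iu_i\Bigr),&&a\in B^k,\ \alpha\in\mathcal A,\\
z_j(\alpha)&:=z(c_j,\alpha)+(\eps e,\delta u_j),&&j\in\cJ,\ \alpha\in\mathcal A,\ \alpha=0\text{ on }O(j).
\end{aligned}
\]
The generators form a compact set, so $G$ is compact. It is bounded independently of $\eps$, by Lemma~\ref{lem:directions}(b) and because $g(\alpha)\le\theta n^{1/p}+1\le C$.

\medskip\noindent\emph{Step 2. Scalarization.}
Let $F$ be given. Put $K':=L^{-1}K$, $S':=L^{-1}S$ and $F':=L^{-1}F$, so that $F'(y,x)=y+S'x$. By \eqref{eq:cone}, if $r_0$ is small then
\[
e+\sigma B^m\subset\intt K',\quad K'\subset\{|a|\le t/2\},\quad\|S'\|\le\frac1{4m},\quad\|L\|\le2.
\]
For $\zeta\in B^k$, define
\[
h_\zeta(z):=\langle(-\zeta,1),F'z\rangle,\qquad\xi_i(\zeta):=\langle(-\zeta,1),S'u_i\rangle,\qquad\tau_i:=\max_{B^k}|\xi_i|\le\sqrt2\,|S'u_i|.
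\]
By Lemma~\ref{lem:directions}(b) and duality, applied to each coordinate of $S'$,
\[
\Bigl(\sum_{i\in I'}|S'u_i|^p\Bigr)^{1/p}\le2m\|S'\|\le\frac12\qquad\text{whenever }|I'|\le n.
\]
Hence $I:=\{i:|S'u_i|>\sigma\theta\}$ has fewer than $n$ elements. Moreover $\sum_{i\in I}\tau_i^p\le1$, and $\tau_i\le\theta$ for $i\notin I$.

Let $\psi(\xi):=(|\xi|-\theta)_+^p/p$. The function $t\mapsto t\xi+\theta|t|+|t|^q/q$ has minimum $-\psi(\xi)$, attained at $t=-\operatorname{sgn}(\xi)(|\xi|-\theta)_+^{p-1}$. Let $\alpha(\zeta)$ be the vector of these minimizers for $\xi=\xi_i(\zeta)$. It is supported in $I$ and belongs to $\mathcal A$. With $v(\zeta):=-\frac12|\zeta|^2-\sum_i\psi(\xi_i(\zeta))$, we obtain
\begin{equation}\label{eq:base}
h_\zeta(z(a,\alpha))\ge v(\zeta)+\tfrac12|a-\zeta|^2+\sum_{i:\,\alpha_i=0}\psi(\xi_i(\zeta))
\end{equation}
and
\begin{equation}\label{eq:opt}
h_\zeta(z(a,\alpha(\zeta)))=v(\zeta)+\tfrac12|a-\zeta|^2.
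\end{equation}
By \eqref{eq:base}, $h_\zeta\ge v(\zeta)$ on all of $G$ unless $\zeta$ lies in one of the sets
\[
H_j:=\Bigl\{\zeta\in B^k:\ \tfrac12|c_j-\zeta|^2+\sum_{i\in O(j)}\psi(\xi_i(\zeta))<\delta\tau_j-\eps\Bigr\}.
\]

\medskip\noindent\emph{Step 3. The sets $H_j$ do not cover $B^k$.}
Let $\mu$ be normalized Lebesgue measure on $B^k$. If $\tau_i>0$, then
\begin{equation}\label{eq:slab}
\mu\{|\xi_i|\le t\}\le Ct/\tau_i\qquad\forall t>0.
\end{equation}
Indeed, $\xi_i$ is affine. If $|\nabla\xi_i|\ge\tau_i/4$, the set lies in a slab of width $8t/\tau_i$. Otherwise $|\xi_i|\ge\tau_i/2$ on all of $B^k$.

The set $H_j$ is empty unless $\delta\tau_j>\eps$. So it suffices to consider the classes
\[
\cJ_\eta:=\{j:\eta/2<\delta\tau_j\le\eta\},\qquad\eta\in\{2\eps,4\eps,8\eps,\dots\},\quad\eta<2\delta.
\]
Each class is contained in $I$, since its members have $\tau_j>\eps>\theta$.

Fix $\eta$. In a tournament on $r+1$ vertices, some vertex $j$ has at least $r/2$ of the others in $O(j)$. Put such a vertex last and repeat with the rest. This enumerates $\cJ_\eta$ as $j_0,j_1,\dots$ so that
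\begin{equation}\label{eq:order}
|O(j_r)\cap\{j_0,\dots,j_{r-1}\}|\ge r/2\qquad\text{for every }r.
\end{equation}
Set
\[
b_\eta:=(\delta^p\eta^{\kappa-p})^{1/(p+1)},\qquad M:=b_\eta\,\eta^{-k/2}.
\]
Every $H_{j_r}$ lies in a ball of radius $\sqrt{2\eta}$. So the sets with $r\le M$ have total measure at most $(M+1)(2\eta)^{k/2}\le C(b_\eta+\eta^{k/2})$.

Now let $r>M$, and let $R\in\{1,2,4,\dots\}$ satisfy $R\le r<2R$. Suppose that $\zeta\in H_{j_r}$. Then fewer than $R/4$ indices $i\in O(j_r)$ have $\psi(\xi_i(\zeta))>4\eta/R$. By \eqref{eq:order}, at least $R/4$ of the indices $i=j_{r'}$ with $r'<2R$ therefore satisfy
\[
|\xi_i(\zeta)|\le\theta+(4p\eta/R)^{1/p}.
\]
This condition on $\zeta$ depends on $R$ but not on $r$. Each of these indices has $\tau_i>\eta/(2\delta)$. By \eqref{eq:slab} and Markov's inequality, the condition holds on a set of measure at most
\[
C\,\frac\delta\eta\bigl(\theta+(\eta/R)^{1/p}\bigr).
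\]
We sum over the powers of two with $M/2<R<n$. Since $\kappa=1+k/2$, we have $(\delta/\eta)(\eta/M)^{1/p}=b_\eta$. Hence the sets with $r>M$ have a union of measure at most $C(\theta\eta^{-1}\log n+b_\eta)$.

Summing over $\eta$ gives
\[
\mu\Bigl(\bigcup_jH_j\Bigr)\le C\Bigl(\sum_\eta b_\eta+\sqrt\delta+\eps\log n\Bigr).
\]
We estimate $\sum_\eta b_\eta$ in the three cases.
\begin{itemize}
\item If $\kappa<p$, the sum is geometric and at most $C(\delta^p\eps^{\kappa-p})^{1/(p+1)}$.
\item If $\kappa=p$, it has at most $C\log(1/\eps)$ terms, each at most $\sqrt\delta$.
\item If $\kappa>p$, it is geometric and at most $C\delta^{p/(p+1)}$.
\end{itemize}
By the definition of $\delta$, the sum is at most $C\sqrt{c_0}$ in each case. So the union has measure at most $C(\sqrt{c_0}+\eps\log(1/\eps))$. This is less than one if $c_0$ and $\eps_0$ are small.

\medskip\noindent\emph{Step 4. An almost optimal point.}
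Fix $\zeta\in B^k\setminus\bigcup_jH_j$, so that $h_\zeta\ge v(\zeta)$ on $G$. By Lemma~\ref{lem:directions}(c), there is $j\notin I$ with $|c_j-\zeta|\le\sqrt\eps$ and $O(j)\cap I=\varnothing$. Since $\alpha(\zeta)$ is supported in $I$, the point $\bar z:=z_j(\alpha(\zeta))$ is a generator. By \eqref{eq:opt},
\[
h_\zeta(\bar z)\le v(\zeta)+\eps/2+\eps+\delta\theta\le v(\zeta)+2\eps.
\]
Put $y^*(y):=\langle(-\zeta,1),L^{-1}y\rangle$, so that $y^*\circ F=h_\zeta$. If $y\in K$ and $L^{-1}y=(a,t)$, then $y^*(y)\ge t/2\ge|L^{-1}y|/3\ge|y|/6$. This proves (i).

\medskip\noindent\emph{Step 5. Distance to the weakly efficient set.}
Keep this index $j$. Say that a generator \emph{uses} $j$ if its vector $\alpha$ has $\alpha_j\ne0$, or if it is of the form $z_j(\alpha)$. Given such a generator, replace $\alpha_j$ by $0$ and delete the term $(\eps e,\delta u_j)$ if it is present. The result is again a generator.

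This operation lowers the value of $F'$ by $te+\lambda S'u_j$ for some $t>0$ and $\lambda\in\R$ with $t\ge\theta|\lambda|$. Here we use $\eps\ge\theta\delta$. Since $|S'u_j|\le\sigma\theta$, the decrease belongs to $t(e+\sigma B^m)\subset\intt K'$. So the corresponding decrease of $F$ belongs to $\intt K$.

A weakly efficient point $(y,x)$ is therefore a convex combination of generators that do not use $j$. Lemma~\ref{lem:directions}(a) gives $|u_j^*(x)|\le(n+1)n^{-3}$. On the other hand $u_j^*(\bar x)\ge\delta-n^{-2}$, because $\alpha_j(\zeta)=0$. Since $n\ge\eps^{-2}$, for small $\eps_0$ we get
\[
\|\bar x-x\|\ge\delta-3n^{-2}\ge\delta/2.
\]
This proves (ii).
\end{proof}

\section{A Characterization Theorem for H\"older Error Bounds}

We now add up countably many model problems. The result is one feasible set that serves for an open dense set of objectives.

\begin{theorem}[Universal obstruction]\label{thm:obstruction}
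Let $2\le q<\infty$, and let $\ell_q$ be finitely representable in $X$. Let $w$ be positive and nonincreasing, with $s:=s(w)<\infty$. Then there are a nonempty compact convex set $\Omega\subset X$ and an open dense set $\mathcal U\subset\cL(X,Y)$ such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $a_N(\Omega)\le w_N$ for every $N$.
\item If $F\in\mathcal U$ and $\gamma>\gamma_q+(16q+34)s$, there is no constant $C$ with $\dist(x,W(F))\le C\Psi_F(x)^\gamma$ on $\Omega$. In particular, $(\Omega,F)$ has no error bound of order $\gamma$.
\end{enumerate}
If $X$ is separable, $\mathcal U$ can be taken to be the set of all surjective operators.
\end{theorem}

\begin{proof}
We first note the following. Given a finite-dimensional subspace $V\subset X$ and an integer $d$, there is $U:\ell_q^d\to X$ with
\begin{equation}\label{eq:embed}
\|U\|\le1,\qquad\dist(Ux,V)\ge\|x\|/6\quad\forall x\in\ell_q^d.
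\end{equation}
Indeed, take finitely many norm-one functionals that norm $V$ up to a factor $2$. Their common kernel $X'$ has some finite codimension $h$, and $\dist(x,V)\ge\|x\|/3$ on $X'$. Take a $2$-isomorphic copy of $\ell_q^{d(h+1)}$ in $X$. Each block of $h+1$ coordinates supports a nonzero vector of $X'$, and these $d$ vectors span the required copy of $\ell_q^d$.

Let $Z\subset X$ be an infinite-dimensional separable subspace, with $Z=X$ if $X$ is separable. The set $\mathcal U:=\{F:F(Z)=Y\}$ is open and dense. Let $(J_n)_{n\ge1}$ be dense in $\cL(Y,Z)$.

We construct integers $0=N_0<N_1<\cdots$ and finite-dimensional compact convex sets $\Omega_n$. At stage $n$, let $V_n$ be the span of $\Omega_1,\dots,\Omega_{n-1}$ and $J_n(Y)$. By the definition of $s$, there are arbitrarily large $N_n$ with $w_{N_n}\ge N_n^{-s-1/n}$. For such an $N_n$, put
\[
\eps_n:=N_n^{-1/(2A)},\qquad\lambda_n:=N_n^{-s-2/n},\qquad\delta_n:=\frac{c_0\lambda_n\,\omega_q(\eps_n)}{6n}.
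\]
Let $G_n\subset Y\times\ell_q^{d_n}$ be given by Proposition~\ref{prop:model} for $\eps_n$, so that $d_n\le\sqrt{N_n}$. Let $U_n$ satisfy \eqref{eq:embed} for $V_n$ and $d_n$, and set
\[
\Omega_n:=\bigl\{\lambda_n\bigl(J_ny+\tfrac1nU_nx\bigr):(y,x)\in G_n\bigr\}.
\]
The elements of $\Omega_n$ have norm at most
\[
R_n:=R_0(\|J_n\|+1)\lambda_n\le R_0(\|J_n\|+1)N_n^{-1/n}w_{N_n}.
\]
We can therefore take $N_n\ge2^n$ so large that $\eps_n\le\eps_0$, $\dim V_n+\sqrt{N_n}\le N_n$, and
\begin{equation}\label{eq:small}
(1+N_{n-1})R_n\le2^{-n}w_{N_n},\qquad R_n\le2^{-n-2}\delta_i\quad\forall i<n.
\end{equation}
Since $\sum R_n<\infty$, the set $\Omega:=\sum_n\Omega_n$ is compact and convex.

We prove (a). Let $N_{n-1}\le N<N_n$. The span of $\Omega_1,\dots,\Omega_{n-1}$ has dimension at most $N_{n-1}$. By Auerbach's lemma, it is the range of a projection of norm at most $N_{n-1}$. By \eqref{eq:small},
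\[
a_N(\Omega)\le(1+N_{n-1})\sum_{i\ge n}R_i\le\sum_{i\ge n}2^{-i}w_{N_i}\le w_N.
\]

We prove (b). Let $F\in\mathcal U$. It has a right inverse in $\cL(Y,Z)$. Hence infinitely many $n$ satisfy $\|FJ_n-\mathrm{Id}\|\le r_0$ and $\|F\|/n\le r_0$. For each such $n$, apply Proposition~\ref{prop:model} to $G_n$, with $L=FJ_n$ and $S=\frac1nFU_n$. We obtain $y^*$ and a point of $G_n$, whose image in $\Omega_n$ we call $z_n$. For $i\ne n$, let $z_i$ minimize $y^*\circ F$ on $\Omega_i$, and put $z:=\sum_iz_i$. Then $y^*(Fz)\le\min_\Omega y^*\circ F+2\eps_n$. By Lemma~\ref{lem:reduction}(ii),
\begin{equation}\label{eq:res}
\Psi_F(z)\le12\eps_n/d_\cK.
\end{equation}

Let $z'=\sum_iz_i'\in W(F)$, with $z_i'\in\Omega_i$. Then $z_n'$ is weakly efficient in $\Omega_n$, since a strict improvement of one summand improves the sum. So $z'_n$ is the image of a weakly efficient point of $G_n$. By Proposition~\ref{prop:model}(ii), \eqref{eq:embed} and \eqref{eq:small},
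\begin{equation}\label{eq:far}
\|z-z'\|\ge\dist(z_n-z_n',V_n)-2\sum_{i>n}R_i\ge\delta_n/2.
\end{equation}
Finally, $N_n\ge2^n$ gives $\eps_n\to0$ and $\log\delta_n/\log\eps_n\to\gamma_q+2As$. Hence $\delta_n/\eps_n^\gamma\to\infty$, and (b) follows from \eqref{eq:res} and \eqref{eq:far}.
\end{proof}

\noindent Together with Section~3, this gives the main result.

\begin{theorem}[Width criterion]\label{thm:main}
Let $X$ be an infinite-dimensional Banach space, and let $\cK$ be regular of order $\beta$. Assume that $m\ge3$, or that $m=2$ and $X$ has no cotype less than $3$. For a positive nonincreasing sequence $w$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $w_N=O(N^{-s})$ for some $s>0$.
\item For every convex problem with $a_N(\Omega)\le w_N$ for all $N$, the operators $T$ for which $(\Omega,f+T)$ has a H\"older error bound are dense in $\cL(X,Y)$.
\item For every nonempty compact convex $\Omega$ with $a_N(\Omega)\le w_N$ for all $N$, the operators $F$ for which $(\Omega,F)$ has a H\"older error bound are dense in some nonempty open subset of $\cL(X,Y)$.
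\end{enumerate}
Moreover, let $\gamma^*$ be the supremum of the orders that can be used in \textup{(ii)} for all these problems, with $\gamma^*=0$ if there is none. If $m\ge3$ and $s(w)<\infty$, then
\[
\frac{s(w)}{\beta(m+1)(s(w)+4)}\le\gamma^*\le66\,s(w).
\]
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) is Theorem~\ref{thm:widths}. For (ii)$\Rightarrow$(iii), take $f=0$.

(iii)$\Rightarrow$(i). By (T1), some $\ell_q$ with $2\le q<\infty$ and $\gamma_q=0$ is finitely representable in $X$. We take $q=2$ if $m\ge3$, and a suitable $q\ge3$ if $m=2$. If (i) fails, then $s(w)=0$. Theorem~\ref{thm:obstruction} then gives a set $\Omega$ for which the operators in (iii) are nowhere dense.

The lower bound for $\gamma^*$ follows from Theorem~\ref{thm:widths}, applied with each $0<s<s(w)$. The upper bound is Theorem~\ref{thm:obstruction} with $q=2$.
\end{proof}

\noindent Without a bound on the widths, we obtain a characterization of finite dimension.

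\begin{corollary}
Let $m\ge3$. A Banach space $X$ is finite-dimensional if and only if every convex problem on $X$ has a dense set of linear perturbations with a H\"older error bound.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:widths} if $\dim X<\infty$, and Theorem~\ref{thm:main} with $w_N=1$ otherwise.
\end{proof}

\noindent For two objectives, the same construction shows that Theorem~\ref{thm:two} is sharp.

\begin{corollary}
Let $m=2$ and $\beta=1$. Let $X=L_r(\mu)$ be infinite-dimensional, with $1<r\le\infty$, and put $q:=\max\{2,r\}$. For $\gamma>0$, every convex problem on $X$ has a dense set of linear perturbations with an error bound of order $\gamma$ if and only if $r<3$ and $\gamma\le(3-q)/(2q)$.
\end{corollary}

\begin{proof}
If $r<\infty$, then $X$ has a modulus of convexity of power type $q$, and $\ell_q$ is finitely representable in $X$. Apply Theorem~\ref{thm:two}, and Theorem~\ref{thm:obstruction} with $w_N=1$. If $r=\infty$, apply the latter with $\ell_3$.
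\end{proof}

\begin{remark}
If $m\ge4$ and $\dim X=\infty$, the same proof excludes any prescribed modulus on a suitable compact convex set. Let $\omega$ be nonnegative and nondecreasing, with $\omega(0+)=0$, and take $q=2$. Then $\omega_q\equiv1$, so $\delta_n$ does not involve $\eps_n$. Choose first $\lambda_n\le1$ so that $R_n\le2^{-n-2}\min\{1,\delta_1,\dots,\delta_{n-1}\}$. Then choose $\eps_n\le\eps_0$ with $n\,\omega(12\eps_n/d_\cK)\le\delta_n$. By \eqref{eq:res} and \eqref{eq:far}, no $F\in\mathcal U$ satisfies an estimate $\dist(x,W(F))\le C\omega(\Psi_F(x))$ on $\Omega$.
\end{remark}

\section{From the Obstruction to Dimension Dependence and Exact Penalization}

\subsection{Euclidean Problems}

Call a convex problem on the Euclidean space $\R^d$ \emph{normalized} if $\Omega\subset B^d$ and $|f|\le1$ on $\Omega$. In each fixed dimension, Theorem~\ref{thm:widths} provides H\"older bounds after perturbation. The third objective changes how their constants depend on $d$.

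\begin{corollary}
There are $r_0,c,C>0$, depending only on $K$ and $\cK$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $m=2$ and $0<r\le1$. For every $d$ and every normalized problem on $\R^d$, some $T$ with $\|T\|<r$ gives an error bound of order $1/(4\beta)$ with constant $C/r$.
\item Let $m\ge3$. For every large $d$ there is a normalized problem on $\R^d$, with $f$ linear, such that every $T$ with $\|T\|\le r_0$ admits $x\in\Omega$ with
\[
\Psi_{f+T}(x)\le C\,d^{-1/33},\qquad\dist(x,W(f+T))\ge\frac c{(\log d)^2}.
\]
If $m\ge4$, the second bound holds with $c$ in place of $c/(\log d)^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:two} with $q=2$ and $T_0=0$. For (ii), apply Proposition~\ref{prop:model} with $q=2$ and $\eps=(d-m)^{-1/33}$. Let $\Omega:=R_0^{-1}G\subset Y\times\R^{d-m}$, let $f$ be the projection onto $Y$, and use Lemma~\ref{lem:reduction}(ii).
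\end{proof}

In case (ii), the constant in any error bound of order $\gamma$ is thus at least a constant multiple of $d^{\gamma/33}/(\log d)^2$, however the small perturbation is chosen.

\subsection{Exact Penalization over the Efficient Set}

The usual distance-penalty argument, as in \cite[Section~7]{GM}, turns these results into statements about optimization over the efficient set.

\begin{proposition}
Let $(\Omega,f)$ be a convex problem with $E(f)\ne\varnothing$, and let $\gamma>0$. There is an error bound of order $\gamma$ if and only if, for every Lipschitz $\varphi:\Omega\to\R$, some $\rho>0$ satisfies
\[
\inf_{E(f)}\varphi=\inf_\Omega\bigl(\varphi+\rho\,\Psi_f^\gamma\bigr).
\]
\end{proposition}

\begin{proof}
Since $\Psi_f=0$ on $E(f)$, the left side is always at least the right side. Suppose that the error bound holds with constant $C$, and let $\rho\ge C\operatorname{Lip}(\varphi)$. For $x\in\Omega$,
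\[
\varphi(x)+\rho\Psi_f(x)^\gamma\ge\varphi(x)+\operatorname{Lip}(\varphi)\dist(x,E(f))\ge\inf_{E(f)}\varphi.
\]
For the converse, take $\varphi:=-\dist(\cdot,E(f))$.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:main}, polynomial decay of $w$ is therefore also necessary and sufficient for a power of the radial residual to become an exact penalty, on a dense set of perturbations, for all problems with $a_N(\Omega)\le w_N$.

\section{Conclusions and Future Research}

For bounded convex problems with at least three objectives, and co-radiant sets that are regular of finite order, we have identified the width bounds under which small linear perturbations produce H\"older error bounds. They are exactly the polynomially decaying ones, in every infinite-dimensional Banach space. With two objectives, sufficient uniform convexity of the space removes the need for compactness.

Three questions are left open. The first is the case of two objectives in spaces that have some cotype below $3$ but no equivalent norm with a modulus of convexity of power type below $3$. The second is the exact value of $\gamma^*$ as a function of the decay exponent; we have made no attempt to optimize the constants $4$ and $66$. The third is whether the logarithmic loss for three objectives in Proposition~\ref{prop:model} can be removed.

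\end{document}
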